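# Equal Chances in Diffusion Auctions: Connectivity Thresholds for Fair Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic diffusion mechanism $f$-PDM uses a map $f$ to arrange the buyers of a social network in a line, and it favors those near the front. The maps proposed so far always begin with a neighbor of the seller. We determine how well connected the buyers must be for this privilege to be removed. Call a buyer $k$-connected if no set of fewer than $k$ other buyers cuts her off from the seller. We construct a map under which $f$-PDM is Sybil-proof on every network, each 3-connected buyer among $n$ buyers is first with probability at least $1/n$, and the whole order is uniformly random when all buyers are 3-connected. The number three is optimal. If only incentive compatibility is required, the optimal number is two. If $f$-PDM must be collusion-proof, even against pairs, no connectivity suffices: every buyer unknown to the seller must come after one of her inviters.

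**Keywords:** Diffusion auction · Fairness · Random priority · Sybil-proofness · Vertex connectivity

## 1 Introduction

In a diffusion auction, introduced by Li et al. [10], a seller reaches most of her market through invitations sent by the buyers themselves. The usual requirements are individual rationality (IR), weak budget balance (WBB) and incentive compatibility (IC). Here IC covers withheld invitations as well as false bids. Sybil-proofness (SP) and collusion-proofness (CP) extend it to fake identities and to cartels.

Zhang et al. [15] recently combined such properties with a worst-case welfare guarantee. Their mechanism $f$-PDM orders the buyers by a random map $f$ that ignores the bids. In effect, the first buyer obtains the item for a fee and may resell it down the line. She keeps the proceeds of the resale.

Position therefore matters a great deal. Suppose that the seller knows three out of $n$ mutually acquainted buyers, all with valuation 1. The first buyer keeps the item and pays $1/2$, and the others get nothing. Under the maps of [15], one of the same three buyers always wins. One cannot simply shuffle the participants instead, because a buyer would then hide her rivals or add copies of herself. This leads to the following question.

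> *When can the buyers be given equal chances without making manipulation profitable?*

### 1.1 Related Work

The closest work is [15]. It gives sufficient conditions on $f$ for IC and SP, and verifies them for the breadth-first map and the generalized breadth-first map. It mentions fairness as a general direction for future work. To our knowledge, the question of which orders a map can produce has not been studied.

Fairness in diffusion auctions has so far concerned the division of surplus. Zhang, Zhao and Zhang [14] reward buyers who are not critical nodes, and Gu et al. [7] approximate the buyers' Shapley contributions. Chen et al. [2] formalized Sybil attacks in diffusion auctions and used dominators to identify the buyers who cannot be fake. We rely on their observation. They also showed that simply discarding suspected identities violates IC, because withholding an invitation can make a real rival look fake. Our main construction has to overcome this obstacle.

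Outside auctions, Douceur and Moscibroda [6] and Chen and Li [3] designed lotteries that encourage recruitment. Cheng and Friedman [4] and Altman and Tennenholtz [1] studied manipulation-resistant rankings of a graph from a trusted source. Those rankings are meant to reflect the graph, whereas we want the order to be independent of it whenever possible.

Several of our arguments have classical antecedents. Giving equal credit to the parties who jointly provide a connection recalls Myerson's fairness axiom [12]. The threshold three parallels Dolev's connectivity bound $2t+1$ for $t$ Byzantine faults [5]. Random posted prices are standard in bilateral trade [8], and the alternating sum in Section 4.3 is a device familiar from Walker [13].

### 1.2 Our Contributions

We call a map *$k$-uniform* if its order is uniformly random whenever all buyers are $k$-connected. We call it *$k$-fair* if, in every network with $n$ buyers, each $k$-connected buyer is first with probability at least $1/n$. Incentive properties are always required on all networks.

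**Table 1.** The least $k$ for which an order-preserving map $f$ can be $k$-uniform. The values for $k$-fairness are the same, and both properties are attained together.

| Requirement on $f$-PDM | Least $k$ | Construction | Lower bound |
|---|---|---|---|
| IC | 2 | Theorem 2 | a path with two buyers |
| SP | 3 | Theorems 3 and 4 | Theorem 5 |
| CP, even for cartels of size at most two | none | none | Theorem 6, Proposition 1 |

1) We give a necessary and sufficient condition on an order-preserving map for $f$-PDM to be IC, and another for it to be SP.

2) We construct two maps attaining the bounds in Table 1. Both keep IR, WBB and the welfare guarantee of [15]. The main one, the *guard map*, can implement any prescribed priority order on 3-connected networks while remaining Sybil-proof everywhere.

3) We prove the matching impossibility results. We also show that a fair map must sometimes strictly reward an invitation, which the two breadth-first maps never do.

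Section 2 describes the model. Section 3 presents the maps, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Preliminaries

A *network* $G$ is a finite directed graph on a seller $s$ and a set $N$ of $n$ buyers, all reachable from $s$. Let $E$ be its edge set, $r_i$ the set of out-neighbors of $i$, and $d(i)$ the distance from $s$ to $i$. A buyer $a$ is an *inviter* of $z$ if $z\in r_a$. Buyer $i$ has a valuation $v_i\in[0,1]$, is risk neutral and has quasi-linear utility. All paths are simple.

A set $K\subseteq N\setminus\{z\}$ *separates* $z$ if it meets every $s$–$z$ path. Buyer $z$ is *$k$-connected* if no set of fewer than $k$ buyers separates her. By Menger's theorem [11], this means that $z\in r_s$ or that there are $k$ internally disjoint $s$–$z$ paths. A network is *$k$-connected* if all its buyers are.

Buyer $i$ is *critical* for $j$, written $i\preccurlyeq j$, if $i$ lies on every $s$–$j$ path. In particular, $i\preccurlyeq i$. Put
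$$D(i)=\{j: i\preccurlyeq j\},\qquad N_{-i}=N\setminus D(i).$$
The relation $\preccurlyeq$ is a partial order, and the buyers critical for any given buyer form a chain [9]. Distance increases strictly along this chain. We call a 2-connected buyer a *head*, and write $H$ for the set of heads. The *blocks* $D(a)$, $a\in H$, partition $N$.

A *map* $f$ assigns to each network a random order of its buyers, independently of the bids. As in [15], **all maps are assumed to be order-preserving**: if $i\preccurlyeq j$ and $i\ne j$, then $i$ precedes $j$.

**Definition 1 ($f$-PDM [15]).** Draw an order $(i_1,\dots,i_n)$ from $f(G)$, and let $M_l$ be the highest bid among $i_1,\dots,i_l$.

1) For $l>1$, buyer $i_l$ wins with probability $M_l-M_{l-1}$. If she wins, she pays $(M_{l-1}+M_l)/2$, which goes to $i_1$.
2) With the remaining probability, $i_1$ wins.
3) In either case, $i_1$ pays the seller the *fee* $F^2/2$, where $F$ is the highest bid in $N_{-i_1}$.

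The highest bid of an empty set is 0. To address collusion, [15] also uses a *modified fee*, where $F$ is the highest bid in the components of $G-s$ that do not contain $i_1$. We consider the modified fee only in Section 4.2.

**Manipulations.** Let $G$ be the network obtained when $i$ invites all her neighbors and the others report arbitrarily. In a *deviation*, $i$ creates a set $S$ of identities with any unused names. She then replaces her outgoing edges by arbitrary edges from $S\cup\{i\}$ to $S\cup\{i\}\cup r_i$. Unreachable nodes drop out, leaving a network $G'$. A deviation with $S=\emptyset$ is a *withholding*. Primed symbols refer to $G'$. The following properties are those of [15].

- **IC.** No buyer can increase her expected utility by a withholding combined with an arbitrary bid.
- **SP.** No buyer can increase the total expected utility of her identities by a deviation combined with arbitrary bids.
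- **CP.** A *cartel* is a set $C$ of buyers with equal valuations that induces a connected subgraph, with directions ignored. No cartel can increase its total expected utility when each $j\in C$ may bid arbitrarily and invite any subset of $r_j\cup C$.
- **IR and WBB.** A buyer who bids truthfully has non-negative expected utility, and the seller has non-negative expected revenue.

Let $\mathrm{Pred}_G(i)$ be the random set of buyers preceding $i$. For any set $B$ of names, define
$$q_G(i,B)=\Pr[\mathrm{Pred}_G(i)\cap B=\emptyset].$$
If $i\in B$, this is the probability that $i$ comes first within $B$. Since $\mathrm{Pred}_G(i)\subseteq N_{-i}$, it depends only on $B\cap N_{-i}$.

## 3 Map Design and Property Analysis

We first express the incentive properties in terms of the order alone. We then give a simple map for IC and our main map for SP.

### 3.1 Incentives in Terms of the Order

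**Lemma 1.** *Let $G'$ be a deviation of $i$ from $G$.*

(a) *If $z$ belongs to both networks, every $s$–$z$ path of $G'$ contains all the nodes of some $s$–$z$ path of $G$.*

(b) *If $a\preccurlyeq i$ in $G$, the paths from $s$ that avoid $a$ or end at $a$ are the same in both networks. In particular, $N_{-a}$ is the same in both.*

*Proof.* (a) A path can enter $S$ only from $i$. Its nodes in $S$ therefore form one segment, preceded by $i$ and followed by a member of $r_i$. Replace this segment by the corresponding edge of $G$.

(b) The paths from $s$ that use no edge leaving $i$ are the same in both networks. A path of either network that does use such an edge begins with an $s$–$i$ path of $G$. It therefore contains $a$ and continues beyond $a$. ∎

The sufficiency part for IC in the next theorem is Theorem 2 of [15], with stochastic dominance rewritten in terms of $q$. We need the converse, and both directions for SP.

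**Theorem 1.** *$f$-PDM is IC (respectively, SP) if and only if*
$$q_G(i,B)\ge q_{G'}(i,B)\tag{1}$$
*for all $G$, $i$ and $B$, and every withholding (respectively, deviation) $G'$ of $i$ from $G$.*

*Proof.* For necessity, we may assume $\emptyset\ne B\subseteq N_{-i}$. Give valuation 1 to $B\cup\{i\}$ and 0 to all other buyers. Let all real buyers bid truthfully and all fake identities bid 0.

If $i$ is first, she wins and pays the fee $1/2$. If she is not first but precedes $B$, she wins at price $1/2$. Otherwise she gets nothing. Her expected utilities in the two networks are thus $q_G(i,B)/2$ and $q_{G'}(i,B)/2$, which gives (1).

For sufficiency, observe that the following procedure has the same winning probabilities and expected payments as steps 1 and 2 of Definition 1. Draw a price $p$ uniformly from $[0,1]$. If $M_1<p\le M_n$, the first buyer sells the item at price $p$ to the earliest buyer bidding at least $p$. Otherwise she keeps it.

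Fix the others' bids $b_j$ and put $v=v_i$. Let $V$ be the highest of these bids in $G$, and let $F\le V$ be the highest bid in $N_{-i}$. Writing $x_+=\max\{x,0\}$, define
$$\varphi(\emptyset)=v+\tfrac12(V-v)_+^2-\tfrac12F^2,\qquad 
\varphi(A)=\tfrac12\big(v-\max_{j\in A}b_j\big)_+^2\quad(\emptyset\ne A\subseteq N_{-i}).$$

Consider any deviation and any bids of $i$'s identities, and fix the order. All her fake identities come after $i$.

- If $i$ has predecessor set $A\ne\emptyset$, her identities can buy only at prices above $\max_{j\in A}b_j$. Their expected utility is at most $\varphi(A)$.
- If $i$ is first, transfers among her identities cancel. They end up either with the item or with a price $p\le V$. The fee is $F^2/2$ by Lemma 1(b), so their expected utility is at most $\varphi(\emptyset)$.

Truthful reporting attains these bounds. It remains to compare the expectations of $\varphi(\mathrm{Pred}(i))$ in $G$ and $G'$.

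If $V\le v$, then $\varphi(\emptyset)\ge v-v^2/2\ge v^2/2$. If $V>v$, then $\varphi(\emptyset)\ge v^2/2+v(1-V)\ge v^2/2$. Hence $0\le\varphi(A)\le\varphi(\emptyset)$ for all $A$. For $0\le\lambda<\varphi(\emptyset)$, we have $\varphi(A)>\lambda$ exactly when $A$ avoids
$$B_\lambda=\{j\in N_{-i}:\varphi(\{j\})\le\lambda\}.$$
Therefore
$$\mathbf E[\varphi(\mathrm{Pred}_G(i))]=\int_0^{\varphi(\emptyset)}q_G(i,B_\lambda)\,d\lambda.$$
The same formula holds for $G'$, and (1) completes the proof. ∎

Both of our maps assign *tickets* to the buyers. These are distinct positive integers $t_j$ in uniformly random relative order, and only their relative order affects the output. To compare $G$ and $G'$, we may thus draw tickets once for all nodes of the two networks. We will prove that, for every such draw,
$$\mathrm{Pred}_G(i)\subseteq \mathrm{Pred}_{G'}(i).\tag{2}$$
This implies (1).

### 3.2 The Critical-Sequence Map

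Without Sybil attacks, it suffices to let each buyer use the tickets of those who depend on her.

**Definition 2 (Critical-sequence map).** Sort the buyers by increasing $\tau(i)=\min_{j\in D(i)}t_j$, breaking ties by increasing distance from $s$.

Buyers with equal $\tau$ are critical for a common buyer, so their distances differ. The map is order-preserving because $i\preccurlyeq j$ implies $D(j)\subseteq D(i)$.

**Theorem 2.** *The critical-sequence map $f$ is 2-fair and 2-uniform, and $f$-PDM is IC.*

*Proof.* A head $a$ is first exactly when the smallest ticket lies in $D(a)$. This has probability $|D(a)|/n\ge1/n$. In a 2-connected network $\tau=t$, so the order is uniform.

Let $G'$ be a withholding of $i$, and let $j$ precede $i$ in $G$. If $j\preccurlyeq i$, the same holds in $G'$ by Lemma 1, and $j$ still precedes $i$.

Otherwise $i$ and $j$ are incomparable, so $D(j)\subseteq N_{-i}$ and $\tau(j)<\tau(i)$. Lemma 1 gives $D(j)\subseteq D'(j)$. Since no nodes are created, it also gives $D'(i)\subseteq D(i)$. Thus
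$$\tau'(j)\le\tau(j)<\tau(i)\le\tau'(i).$$
This proves (2), and Theorem 1 applies. ∎

No map is 1-fair or 1-uniform, since the second buyer of a path is never first.

### 3.3 The Guard Map

The preceding map gives an attacker one extra ticket for each fake identity. Fake identities are never heads, so it is natural to count only the tickets of heads. But suppose that $z$ is invited only by $a$ and $b$. Then $a$ can cancel the ticket of $z$ by withholding her invitation. We deter this by crediting that ticket equally to $a$, $b$ and $z$. The common credit moves $a$ and $b$ forward without affecting their relative order.

**Definition 3 (Guard map).** A head $u$ *guards* a head $z$ if $u=z$, or if $\{u,w\}$ separates $z$ for some buyer $w$. The map works as follows.

1) Give each head $u$ the score
$$\sigma(u)=\sum_{z\in H:\ u\text{ guards }z}2^{-t_z}.$$
2) Sort the heads by decreasing score, breaking ties by increasing ticket.
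3) Replace each head $u$ by her block $D(u)$, sorted by increasing distance from $s$ and then by increasing ticket.

Scores are compared lexicographically: the comparison is decided by the smallest ticket credited to exactly one of the two heads. Step 3 makes the map order-preserving.

For a running example, let $r_s=\{a,b,c\}$, and let $z$ be a further buyer who invites nobody. The probabilities of being first are as follows.

| Inviters of $z$ | $a$ | $b$ | $c$ | $z$ |
|---|---|---|---|---|
| $a,b,c$ | 1/4 | 1/4 | 1/4 | 1/4 |
| $a,b$ | 3/8 | 3/8 | 1/4 | 0 |
| $a$ | 1/3 | 1/3 | 1/3 | 0 |
| none | 1/3 | 1/3 | 1/3 | absent |

Reading downward, $c$ gains nothing by withholding, and $b$ then loses by withholding. The last two rows show that $a$ gains nothing by inventing $z$.

**Theorem 3.** *Under the guard map, every 3-connected buyer is first with probability at least $1/|H|$. On a 3-connected network, the output is the ticket order. In particular, the map is 3-fair and 3-uniform.*

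*Proof.* A 3-connected buyer $z$ is a head and is her own only guard. With probability $1/|H|$, she has the smallest ticket among the heads. Her score is then at least $2^{-t_z}$. Every other score is a finite sum of distinct smaller powers of two, so $z$ is first.

In a 3-connected network, all blocks are singletons and $\sigma(u)=2^{-t_u}$ for every $u$. ∎

The map is also efficient to compute. A head $u$ guards another head $z$ exactly when some buyer other than $z$ is critical for $z$ in $G-u$. Hence $n+1$ dominator computations [9] suffice, and the total time is $O(n|E|\log n)$.

### 3.4 Sybil-proofness

A single deviation can merge many blocks and change many scores. The next lemma shows that these changes never favor the deviator's block.

**Lemma 2.** *Let $G'$ be a deviation of $i$ from $G$, and let $a$ be the head of $i$'s block in $G$. Then $a\in H'\subseteq H$. Each $u\in H\setminus\{a\}$ belongs in $G'$ to the block of some head $u'\ne a$, and $D(u)\subseteq D'(u')$. Moreover, for all tickets,*
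$$\sigma'(u')-\sigma'(a)\ \ge\ \sigma(u)-\sigma(a),\tag{3}$$
*with strict inequality if $u'\ne u$.*

*Proof.* By Lemma 1(b), the paths ending at $a$ are unchanged, so $a\in H'$. Fake identities are not heads. By Lemma 1(a), a real buyer who remains in $G'$ keeps all her critical buyers. Hence $H'\subseteq H$.

For $u\in H\setminus\{a\}$, the block $D(u)$ lies in $N_{-a}$. It therefore survives in $G'$ and stays outside the block of $a$. Buyer $u$ remains critical for all its members. Thus $u'\ne a$ and $D(u)\subseteq D'(u')$.

We now make three observations about guards.

*(i) For $z\in H'$, buyer $a$ guards $z$ in $G$ if and only if she does so in $G'$.*

This is clear for $z=a$. In either network, $a$ guards a head $z\neq a$ exactly when some buyer $w\ne z$ lies on all the $s$–$z$ paths that avoid $a$. By Lemma 1(b), these paths are the same in both networks.

*(ii) Buyer $a$ guards every $z\in H\setminus H'$ in $G$.*

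Such a buyer $z$ is present in $G'$ and has a critical buyer $w\ne z$ there. All the $s$–$z$ paths of $G$ that avoid $a$ are paths of $G'$, so they contain $w$. Such paths exist because $z\in H\setminus\{a\}$. Hence $w$ is a buyer of $G$, and $\{a,w\}$ separates $z$ in $G$.

*(iii) If $u$ guards $z\in H'$ in $G$, then $u'$ guards $z$ in $G'$. If in addition $u'\ne u$, then $z\ne u'$.*

If $z=u$, then $u'=u$ and the claim holds. Otherwise some pair $\{u,w\}$ separates $z$ in $G$. By Lemma 1(a), it meets every $s$–$z$ path of $G'$. Since $z\in H'$, one of these paths avoids $w$. This path visits $u$ before $z$, and it visits $u'$ no later than $u$. Hence $u'\notin\{z,w\}$.

In $G'$, every path from $s$ through $u$ contains $u'$. Thus $\{u',w\}$ meets every $s$–$z$ path of $G'$. Buyer $w$ is present in $G'$, since otherwise $u'$ alone would separate the head $z$. So $u'$ guards $z$ in $G'$.

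To combine these observations, let $\gamma(x,z)$ be the indicator that $x$ guards $z$ in $G$, and define $\gamma'$ likewise for $G'$. Then
$$
\begin{aligned}
\sigma(u)-\sigma(a)
&=\sum_{z\in H}2^{-t_z}\big(\gamma(u,z)-\gamma(a,z)\big)\\
&\le\sum_{z\in H'}2^{-t_z}\big(\gamma(u,z)-\gamma(a,z)\big)&&\text{by (ii)}\\
&\le\sum_{z\in H'}2^{-t_z}\big(\gamma'(u',z)-\gamma'(a,z)\big)&&\text{by (i) and (iii)}\\
&=\sigma'(u')-\sigma'(a).
\end{aligned}
$$
If $u'\ne u$, then $\gamma(u,u')=0$ by (iii), while $\gamma'(u',u')=1$. The second inequality is then strict. ∎

**Theorem 4.** *The guard map $f$ satisfies (2) for every network, every deviation and all tickets. Consequently, $f$-PDM is SP.*

*Proof.* Let $j$ precede $i$ in $G$, and let $a$ be the head of $i$'s block. By Lemmas 1 and 2, $a$ is also the head of $i$'s block in $G'$.

First, suppose that $j\in D(u)$ for a head $u\ne a$. Then $\sigma(u)\ge\sigma(a)$, so (3) gives $\sigma'(u')\ge\sigma'(a)$. Equality is possible only if $u'=u$ and $\sigma(u)=\sigma(a)$. In that case $t_u<t_a$, and the tie is broken in the same way in $G'$. Hence the block of $u'$, which contains $j$, precedes the block of $a$ in $G'$.

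Second, suppose that $j\in D(a)$. Then $d(j)\le d(i)$, so no shortest path to $j$ or to $i$ uses an edge leaving $i$. These paths survive in $G'$, and Lemma 1(a) rules out shorter ones. Both distances are therefore unchanged. Also $j\in D'(a)$ by Lemma 1(a), so $j$ still precedes $i$.

This proves (2), and Theorem 1 applies. ∎

*Remark.* Theorems 3 and 4 allow the tickets to be fixed in advance. Any priority order on names, such as a waiting list, is thus implemented exactly on 3-connected networks by a deterministic map for which $f$-PDM is SP.

The guard map is not a "Sybil-proof map" in the narrower sense of [15]. That sufficient condition forbids a buyer to benefit from nodes for which she is critical, even when they connect her to other buyers. In the second row of the running example, replace the edge $(b,z)$ by a path through an intermediary. Deleting the intermediary lowers $b$'s chance from $3/8$ to $1/3$.

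### 3.5 Efficiency, Revenue and Multiple Items

Let $v^*$ be the highest valuation. As in [15], a mechanism is *$(\epsilon,\delta)$-efficient* if its welfare $W$ always satisfies $\epsilon\,\mathbf E[W]+\delta\ge v^*$.

**Corollary 1.** *For both maps, $f$-PDM is IR, WBB and $(\frac1{2\delta},\delta)$-efficient for every $\delta\in(0,1)$. Its expected revenue is at least $(1-\frac1n)(v^*)^2/2$ on 2-connected networks for the critical-sequence map, and on 3-connected networks for the guard map.*

*Proof.* IR follows from $\varphi\ge0$, and WBB holds because the revenue is the fee. In the random-price procedure, the winner's valuation is at least $p$ whenever $p\le v^*$. This recovers the bound $\mathbf E[W]\ge(v^*)^2/2$ of [15], and $(v^*)^2/(4\delta)+\delta\ge v^*$.

On the stated networks, a fixed highest bidder is first with probability $1/n$. Whenever someone else is first, the fee is $(v^*)^2/2$. ∎

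The corresponding revenue factor in [15] for the breadth-first map is $1-1/|r_s|$.

Because (2) holds for every draw, the guard map can also ration several items.

**Corollary 2.** *Suppose that there are $m$ identical items and each buyer wants one. Fix $p\ge0$, and sell at price $p$ to the first $m$ buyers in the guard order who bid at least $p$, or to all of them if there are fewer. This mechanism is SP. On a 3-connected network, it is a uniform lottery among the buyers who accept the price.*

*Proof.* If an identity of $i$ wins after a deviation, fewer than $m$ accepting buyers precede $i$ in $G'$. By (2), the same holds in $G$. Truthful reporting then yields $(v_i-p)_+$, the largest possible utility. If no identity wins, the deviation yields zero. Uniformity follows from Theorem 3. ∎

For $p=0$, this is a Sybil-proof lottery without money.

## 4 Limits on Equal Chances

The results of this section hold for all order-preserving maps, including those that depend on the buyers' names. They concern $f$-PDM, and do not cover auctions that rank buyers by their bids.

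Note that either $k$-fairness or $k$-uniformity makes each buyer of a $k$-connected network first with probability exactly $1/n$.

### 4.1 Sybil Attacks

**Theorem 5.** *Suppose that $f$-PDM is SP. Let $z\notin r_s$ be a buyer who invites nobody and has exactly two inviters. Then $z$ never precedes both of them. In particular, $f$ is neither 2-fair nor 2-uniform.*

*Proof.* Let $a,b$ be the inviters, and put $T=\{a,b,z\}$. Let $G_b$ be $G$ without the edge $(a,z)$, and let $G_0=G-z$.

The network $G_b$ is a withholding of $a$ from $G$. It is also a deviation of $b$ from $G_0$, with $z$ as a fake identity. Since $b$ precedes $z$ in $G_b$, Theorem 1 gives
$$q_G(a,T)\ge q_{G_b}(a,T)=1-q_{G_b}(b,T)\ge1-q_{G_0}(b,T).$$
Symmetrically, $q_G(b,T)\ge1-q_{G_0}(a,T)$. As $q_{G_0}(a,T)+q_{G_0}(b,T)=1$, we obtain $q_G(a,T)+q_G(b,T)\ge1$. Hence $q_G(z,T)=0$.

Now let $r_s=\{a,b\}$, and let both invite the same $n-2\geq 1$ further buyers, who invite nobody. This network is 2-connected, but $a$ or $b$ is always first. ∎

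### 4.2 Collusion

Call an order a *search order* if every buyer outside $r_s$ comes after at least one of her inviters. These are exactly the possible outputs of the generalized breadth-first map of [15]. A search order begins in $r_s$. A map that outputs only search orders is therefore neither $k$-fair nor $k$-uniform for any $k$, as $k$ neighbors of the seller with one common invitee show.

**Theorem 6.** *Consider $f$-PDM with any fee rule taking values in $[0,1/2]$, such as the original or the modified fee. If it is CP against cartels of size at most two, then $f$ outputs only search orders.*

*Proof.* Let $z\notin r_s$ have the set of inviters $I$ in $G$. Give valuation 1 to $I\cup\{z\}$ and 0 to all other buyers. Let $U_j(L)$ be the truthful expected utility of $j$ in a network $L$ on these buyers.

Buyer $z$ obtains at least $1/2$ if she precedes all of $I$, and obtains 0 otherwise. It thus suffices to show that $U_z(G)\le0$.

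First, add all missing edges $(z,a)$ with $a\in I$. This does not decrease $U_z$, because $z$ could withhold the new invitations.

Next, let $(b,z)$ be the last edge of a shortest path to $z$. Delete the edges $(a,z)$ with $a\in I\setminus\{b\}$, one at a time. Buyer $z$ remains reachable, and hence so do all buyers. Consider one step, from $L$ to $L^-=L-(a,z)$. When the true network is $L$, buyer $a$ can withhold her invitation, so
$$U_a(L)\ge U_a(L^-).$$
When the true network is $L^-$, the edge $(z,a)$ makes $\{a,z\}$ a cartel. This cartel can report $L$, so
$$U_a(L^-)+U_z(L^-)\ge U_a(L)+U_z(L).$$
Together, these inequalities give $U_z(L^-)\ge U_z(L)$.

In the final network, $b$ is the only inviter of $z$. She therefore precedes $z$, and $U_z=0$. Since $U_z$ never decreased, $U_z(G)\le0$. ∎

This proof uses a cartel's freedom to report new edges between its members. Exactly equal chances remain impossible without that freedom.

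**Proposition 1.** *Consider $f$-PDM with the original or the modified fee. Suppose that no cartel of size two can profit by withholding invitations. Then $f$ is neither $k$-fair nor $k$-uniform for any $k$.*

*Proof.* Suppose otherwise, and let $n=2k+2$. Let $r_s$ consist of $n-1$ buyers who all invite one another. For nonempty $J\subseteq r_s$, let $G_J$ contain one further buyer $z$, who has inviters $J$ and invites nobody. Write $p_J(x)$ for the probability that $x$ is first.

Give everyone valuation 1. The original fee is then $1/2$ in all these networks, and the modified fee is 0. In either case, utilities are a fixed positive multiple of $p_J$.

We show by downward induction that $p_J\equiv1/n$ for $1\le|J|\le k$. For $|J|=k$, the network is $k$-connected and the claim holds by assumption. For $|J|<k$, put $Y=r_s\setminus J$, so that $|Y|\ge n/2+1$.

For $y\in Y$ and any buyer $x\ne y$, the pair $\{x,y\}$ is a cartel in $G_{J\cup\{y\}}$. It can produce $G_J$ by withholding. Hence
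$$p_J(x)+p_J(y)\le2/n.\tag{4}$$
Since $|Y|\ge n/2+1$, every pair meeting $Y$ extends to a partition of the buyers into $n/2$ pairs that all meet $Y$. The probabilities sum to 1, so (4) is always an equality. Three distinct members of $Y$ now give $p_J=1/n$ on $Y$, and then $p_J=1/n$ everywhere.

For $|J|=1$, however, $z$ comes after her only inviter, so $p_J(z)=0$. This is a contradiction. ∎

### 4.3 Why Inviters Must Be Favored

Call a map *neutral* if (1) is an equality for every withholding. Both breadth-first maps are neutral, since a buyer's invitations play no part in choosing her predecessors. The guard map is not, and this cannot be avoided.

**Theorem 7.** *A neutral map outputs only search orders.*

*Proof.* For $z\notin r_s$, let $I\ne\emptyset$ be the set of her inviters in $N_{-z}$. We prove $q_G(z,I)=0$ by induction on $|I|$, over all networks.

For $J\subseteq I$, obtain $G_J$ by deleting the edges from $I\setminus J$ to $z$ and dropping unreachable nodes. All of $I$ remains present, and $z$ is present exactly when $J\neq\emptyset$. The probability that $z$ is present and precedes all of $I$ is
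$$g(J)=1-\sum_{a\in I}q_{G_J}(a,I\cup\{z\}).$$
By neutrality, the summand for $a$ does not depend on whether $a\in J$. Therefore
$$\sum_{J\subseteq I}(-1)^{|J|}g(J)=0.$$
Now $g(\emptyset)=0$, and the induction hypothesis gives $g(J)=0$ for $\emptyset\ne J\subsetneq I$. Hence $g(I)=0$. ∎

One might also hope to order the well-connected buyers uniformly among themselves, whatever the rest of the network looks like. IC already rules this out.

**Proposition 2.** *If $f$-PDM is IC, then for every $k$ there is a network in which the relative order of the $k$-connected buyers is not uniform.*

*Proof.* Suppose otherwise, and let $|r_s|=k$. For nonempty $J\subseteq r_s$, let $G_J$ consist of $r_s$ and one further buyer $z$ with inviters $J$. The buyers of $r_s$ are $k$-connected, so they are uniformly ordered in each $G_J$.

We show by induction that $z$ never precedes all of $J$ in $G_J$. For $|J|=1$, this is order preservation. For larger $J$ and $a\in J$, Theorem 1 and the induction hypothesis give
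$$q_{G_J}(a,J\cup\{z\})\ge q_{G_{J\setminus\{a\}}}(a,J\cup\{z\})=q_{G_{J\setminus\{a\}}}(a,J)=1/|J|.$$
Summing over $a\in J$ proves the claim. For $J=r_s$, buyer $z$ is $k$-connected but never first, a contradiction. ∎

## 5 Conclusions and Future Work

We have determined the connectivity at which $f$-PDM can give buyers equal chances. Two disjoint routes from the seller suffice for incentive compatibility, and three suffice for Sybil-proofness. Neither number can be lowered. Collusion-proofness forces a search order, so the seller's neighbors keep their privilege at every connectivity.

Two questions remain open. First, Theorem 5 excludes some buyers of connectivity exactly two from the first position, but it does not characterize those who can occupy it under SP. Second, Proposition 1 rules out exactly equal chances against pairs that only withhold invitations. It would be interesting to know whether a constant fraction of an equal chance can be guaranteed against such pairs, and at what connectivity.
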